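\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage[capitalise]{cleveref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Fixed-Size Generative Models and Rationally Connected Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Khrulkov and Oseledets proved that a neural network can map a latent cube to within any Hausdorff distance $\eps$ of a compact connected manifold, and asked how its size depends on the geometry of the manifold. We determine, for all real algebraic manifolds, when the size can be taken independent of $\eps$. For softsign and every other piecewise rational sigmoid, this is possible if and only if the complexification of the manifold is \emph{rationally connected}. Two hidden layers then suffice, with the latent dimension equal to that of the manifold. If the complexification has positive geometric genus, the least number of neurons is $\Theta(\log\log(1/\eps))$. For example, the sphere $x_1^m+\dots+x_n^m=1$, with $m$ even, needs a bounded number of neurons if $m\le n$ and $\Theta(\log\log(1/\eps))$ if $m>n$. We also show that no smooth embedding of a closed orientable negatively curved manifold has generators of bounded size.
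\end{abstract}

\section{Introduction}
The geometric universality theorem of \citet{KO} states that for a compact connected $d$-manifold $\M\subset\R^n$ and any $\eps>0$, some network $f_\theta$ sends the cube $[-1,1]^d$ to a set within Hausdorff distance $\eps$ of $\M$. It gives no bound on the size of $f_\theta$. Its authors suggest that curvature and topology may govern this size, and propose circles and tori as test cases.

The strongest conceivable improvement would be a single architecture that works for every $\eps$, with only the weights changing. Which manifolds allow this? The question differs from its counterpart for functions, because the Hausdorff distance sees only the image of the generator. The network may parametrize $\M$ differently for every $\eps$, and these parametrizations need not converge.

We answer the question for algebraic manifolds and piecewise rational sigmoids, such as the softsign $x/(1+|x|)$. A fixed architecture exists exactly when any two points of the complexified manifold can be joined by a rational curve (\cref{thm:fixed}). Khrulkov and Oseledets sweep out $\M$ by geodesics issuing from a point. We use rational curves instead, and squeeze each family of curves into a thin layer around a hypersurface of the latent cube. In the opposite direction, a holomorphic form of top degree forces $\Omega(\log\log(1/\eps))$ neurons, whatever the depth and the weights, and this order is attained (\cref{thm:rate}).

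Together these results give the order of the optimal size for every nonsingular projective hypersurface. The surface $x^4+y^4+z^4=1$ needs networks of growing size. The threefold $x^4+y^4+z^4+w^4=1$, of which it is a slice, does not. The round sphere has generators of bounded size, while some arbitrarily small perturbations of it have none. Thus neither topology nor curvature bounds can guarantee bounded size. They can rule it out: it is impossible for orientable surfaces of genus at least two and for orientable negatively curved manifolds, in every smooth embedding (\cref{cor:curv}).

\section{Related work}
The result of \citet{KO} rests on universal approximation of functions \citep{Hornik}. Size bounds for generators in the Wasserstein distance, polynomial in $1/\eps$, were obtained by \citet{Yang} and, on manifolds, by \citet{Dahal}. Specially designed activations make networks of fixed size universal \citep{MP,SYZ,CWW}. For ordinary activations, including softsign, \citet{PRV} showed that networks of fixed size do not form a closed set.

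The closest quantitative results concern rational networks \citep{Telgarsky,BNT,TT}. In particular, \citet{BNT} proved that they need size $\Theta(\log\log(1/\eps))$ to approximate the ReLU function. Such lower bounds prescribe the target function, so they do not apply to a generator, which chooses its own parametrization. Our $\log\log$ upper bound is a routine use of Newton's method; the new parts are the characterization and the lower bound. Exact polynomial images of a ball were studied by \citet{FU}. We know of no earlier description of the manifolds that are limits of generators of fixed size.

Rational connectedness was developed by \citet{Campana} and \citet{KMM}, and our supply of real rational curves comes from \citet{K99}. The lower bound is a quantitative version of the classical fact that a variety covered by rational curves has no holomorphic form of top degree. It uses derivative bounds for semialgebraic functions in the spirit of \citet{YC}.

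\section{Notation and assumptions}
Let $I_k=[-1,1]^k$, and let $d_H$ be the Hausdorff distance. A data manifold $\M\subset\R^n$ is $C^\infty$, compact, connected, without boundary, and of dimension $d\ge1$. We fix a latent dimension $k\ge d$; our constructions use only $d$ coordinates. Networks are fully connected with an affine output layer, and their \emph{size} is the number of hidden neurons. Put
\[
N_\M(\eps)=\min\{\text{size of } f_\theta : d_H(f_\theta(I_k),\M)<\eps\}.
\]

The activation $\sigma$ is always continuous and piecewise rational, with finitely many pieces. This includes ReLU, leaky ReLU, softsign and rational activations. If $\sigma$ is also bounded and strictly increasing, we call it a \emph{rational sigmoid}. Rational sigmoids satisfy the hypotheses of the geometric universality theorem.

Let $X$ be the Zariski closure of $\M$ in the complex projective space $\PP^n$. We call $\M$ \emph{algebraic} if $\dim X=d$ and $X$ is nonsingular at the points of $\M$. Then $X$ is irreducible, and its proper subvarieties meet $\M$ in null sets. By Hironaka's theorem there is a smooth projective $Y$ and a birational morphism $Y\to X$, defined over $\R$, which is an isomorphism over the nonsingular locus. We call $Y$ the \emph{complexification} of $\M$ and view $\M$ as a connected component of $Y(\R)$. The properties of $Y$ in our theorems are birational invariants, so the choice of $Y$ does not matter.

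The letter $C$ denotes constants that depend only on $\M$, $\sigma$ and $k$, and may change from line to line.

\section{Background}
\subsection{Rational curves}
A \emph{rational curve} is the image of a nonconstant morphism from $\PP^1$. A smooth projective variety $Y$ is \emph{rationally connected} if any two points lie on a rational curve. A variety is \emph{uniruled} if a rational curve passes through its general point. A morphism $\gamma:\PP^1\to Y$ is \emph{very free} if $\gamma^*T_Y$ is ample, or equivalently $H^1(\gamma^*T_Y(-2))=0$. This is an open condition. The \emph{geometric genus} $p_g(Y)$ is the dimension of the space of holomorphic forms of top degree.

\begin{theorem}[{\citealp[Theorem 1.4 and Corollary 1.7]{K99}}]\label{thm:kollar}
Let $Y$ be a smooth projective rationally connected variety defined over $\R$. Every real point lies in $\gamma(\PP^1(\R))$ for some real very free $\gamma$. Any two points of one connected component of $Y(\R)$ are joined by a finite chain of images of $\PP^1(\R)$ under real morphisms.
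\end{theorem}

We also use the following facts. For the first three see \citet[II.2, IV.1 and IV.5]{K96}.
\begin{itemize}
\item[(R1)] A sequence of rational curves of bounded degree in $\PP^n$ has a subsequence whose Hausdorff limit is a finite union of rational curves.
\item[(R2)] If a projective variety is not uniruled, its rational curves lie in a countable union of proper subvarieties.
\item[(R3)] Let $Y$ be smooth, projective and not rationally connected. For $p$ outside a countable union of proper subvarieties, all chains of rational curves starting at $p$ lie in one proper subvariety, the fiber through $p$ of the maximal rationally connected fibration.
\item[(R4)] If $Y$ is a smooth projective uniruled real variety of dimension at least two, no orientable component of $Y(\R)$ admits a metric of negative sectional curvature. This is due to Comessatti for surfaces and to Viterbo and Eliashberg in higher dimensions; see \citet{EGH} and the introduction of \citet{MW}.
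\end{itemize}

\subsection{Semialgebraic sets}
\begin{itemize}
\item[(S1)] A Hausdorff limit of compact members of a semialgebraic family is semialgebraic \citep{Brocker,MS}.
\item[(S2)] If a data manifold $\M$ is semialgebraic, then $X$ is irreducible of dimension $d$, and $\M$ lifts diffeomorphically to an open set of nonsingular real points of the normalization of $X$. This is the Artin--Mazur theorem \citep[Theorem 8.4.4 and its proof]{BCR}.
\item[(S3)] (\L ojasiewicz inequality.) If $g,\delta\ge0$ are continuous semialgebraic functions on a Euclidean space and $g$ vanishes wherever $\delta$ does, then $g(x)\le L(1+|x|)^L\delta(x)^\alpha$ for some $L,\alpha>0$ \citep[Section 2.6]{BCR}.
\item[(S4)] (Quantifier elimination.) Consider a formula with a bounded number of free variables and quantifier blocks, involving $s$ polynomials of degree at most $D$, where $s,D\ge2$. Let $b$ be the product of the block sizes. Then it is equivalent to a quantifier-free formula involving $(sD)^{O(b)}$ polynomials of degree $D^{O(b)}$. Integer coefficients of bounded bit length lead to integer coefficients of bit length $D^{O(b)}$ \citep[Chapter 14]{BPR}.
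\end{itemize}

\subsection{Networks and piecewise rational maps}
Two lemmas let us pass between networks and rational maps. The degree count follows \citet{Telgarsky}, and the use of finite differences follows \citet{Leshno}.

\begin{lemma}\label{lem:pieces}
The restriction of a network of size $N\ge1$ to a segment has at most $2^{CN}$ pieces, on each of which every output is a rational function of degree at most $2^{CN}$.
\end{lemma}
\begin{proof}
Order the neurons by layers. For $0\le j\le N$, assign one of the rational formulas of $\sigma$ to each of the first $j$ neurons, discarding assignments that produce an identically zero denominator. There are at most $2^{CN}$ assignments. Degrees are subadditive under sums and multiplicative under composition, so each neuron increases the total degree by at most a constant factor. Mark every point at which, for some assignment, the input of neuron $j+1$ is a nonconstant function taking the value of a breakpoint of $\sigma$. There are at most $2^{CN}$ marks. By induction on $j$, every neuron uses a single formula between consecutive marks.
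\end{proof}

\begin{lemma}\label{lem:two}
Let $\sigma$ be a rational sigmoid. Cut $I_d$ into $m$ closed slabs by hyperplanes $z_1=c_i$. Let $g:I_d\to\R$ be continuous and equal on the $i$th slab to $A_i/B_i$, where $A_i,B_i$ are polynomials of degree at most $D$ and $B_i$ has no zero on the slab. Then $g$ is a uniform limit of networks with two hidden layers, whose size depends only on $\sigma,d,m,D$. The same holds for a single quotient on any compact set on which its denominator has no zero.
\end{lemma}
\begin{proof}
Since $\sigma$ is rational and nonconstant near $+\infty$, we have $\sigma(\infty)-\sigma(x)\sim ax^{-j}$ for some $a>0$ and some integer $j\ge1$. For each $i\ge1$ there is thus a large $x_0$ with $\sigma^{(i)}(x_0)\ne0$. The $i$th finite difference of $h\mapsto\sigma(x_0+h\langle w,z\rangle)$ gives $\langle w,z\rangle^i$ in the limit. Powers of linear forms span all polynomials, so one layer of bounded size approximates every polynomial of bounded degree arbitrarily well.

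Uniformly for $u$ in a compact subset of $(0,\infty)$ and bounded $A$,
\[
u^{-j}=\lim_{\lambda\to\infty}\frac{\lambda^j}{a}\bigl(\sigma(\infty)-\sigma(\lambda u)\bigr),
\qquad
\frac{A}{u^{j+1}}=\lim_{h\to0}\frac{u^{-j}-(u+hA)^{-j}}{jh}.
\]
Let $A$ and $B>0$ be polynomials, and let $\psi\ge0$ be computed by the first layer. Two neurons of the second layer then approximate
\[
\frac{AB^j}{(B+\psi)^{j+1}}=\chi\cdot\frac AB,\qquad \chi=\Bigl(\frac{B}{B+\psi}\Bigr)^{j+1}\in[0,1].
\]
Taking $\psi=0$ proves the last claim, since a nonvanishing denominator can be replaced by its square. Next take $\psi=\Lambda(\sigma(\infty)-\sigma(\mu(z_1-c)))$, with first $\Lambda$ and then $\mu$ large. Then $\chi$ is as close as we wish to the indicator of $\{z_1>c\}$ outside a prescribed neighborhood of the wall $z_1=c$.

Given $\eta>0$, choose $h>0$ so that $R_i=A_iB_i/(B_i^2+h)$ is within $\eta$ of $g$ on the $i$th slab. Each $R_{i+1}-R_i$ has a positive denominator and is at most $2\eta$ in modulus on the wall $z_1=c_i$. For suitable gates $\chi_i$ as above, $R_1+\sum_i\chi_i(R_{i+1}-R_i)$ is therefore within $4\eta$ of $g$. None of the sizes depends on $\eta$.
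\end{proof}

\section{Fixed-Size Universality Theorem}\label{sec:fixed}
We begin with a family of rational curves that fills a neighborhood of a given point. The family has $d-1$ parameters. Its parameter space need not be rational, but it fits into the latent cube as a hypersurface.

\begin{lemma}\label{lem:family}
Let $\M$ be algebraic with rationally connected complexification, and let $x\in\M$. There are a point $y\in\M$, a polynomial $P$ with $P(0)=0$ and $\nabla P\neq0$ on $I_d$, and a rational map $\Gamma:I_d\times[0,1]\to\R^n$ with nonvanishing denominator, such that for $Z=\{z\in I_d:P(z)=0\}$:
\begin{itemize}
\item $\Gamma(z,0)=y$ for all $z\in I_d$, and $\Gamma(Z\times[0,1])\subset\M$;
\item $\Gamma(0,\frac12)=x$, and $\Gamma:Z\times[0,1]\to\M$ is a local diffeomorphism at $(0,\frac12)$.
\end{itemize}
\end{lemma}
\begin{proof}
By \cref{thm:kollar} there is a real very free $\gamma$ with $\gamma(\frac12)=x$. For any $t_0$, the space of morphisms that agree with $\gamma$ at $t_0$ is smooth at $\gamma$. Its tangent space consists of the sections of $\gamma^*T_Y$ vanishing at $t_0$ \citep[II.1]{K96}. Since $H^1(\gamma^*T_Y(-2))=0$, such a section can have any prescribed derivative at $t_0$, or any prescribed value at another point.

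Taking $t_0=\frac12$, we perturb $\gamma$ over $\R$ so that $\gamma'(\frac12)\ne0$. Put $y=\gamma(0)$. Taking $t_0=0$, we see that evaluation at $\frac12$ is a submersion at $\gamma$ on the space of morphisms sending $0$ to $y$. In this space choose a smooth irreducible real subvariety $Z'$ of dimension $d-1$ through $\gamma$, whose tangent space is mapped onto a complement of $\gamma'(\frac12)$. Write $\gamma_z$ for the morphism given by $z\in Z'$. Then $(z,t)\mapsto\gamma_z(t)$ is a local diffeomorphism on real points at $(\gamma,\frac12)$. Since $\PP^1(\R)$ is connected and $\M$ is a component of $Y(\R)$, we have $y\in\M$ and $\gamma_z(\PP^1(\R))\subset\M$ for all real $z$.

A smooth variety is Zariski locally isomorphic to an open subset of a hypersurface, by the local structure theorem for \'etale morphisms. We may thus take $Z'$ to be Zariski open in $\{P=0\}\subset\CC^d$, with $P$ real, $\gamma$ at the origin, and $\nabla P(0)\neq0$. The evaluation map into $\CC^n$ is regular along $\{0\}\times[0,1]$. So it has finitely many real representations $A_i/B_i$ whose denominators have no common zero on this segment. The map $\Gamma=\sum A_iB_i/\sum B_i^2$ represents it too, and has a positive denominator on a small cube times $[0,1]$. Shrink this cube so that $\nabla P\ne0$ on it and all its zeros of $P$ lie in $Z'$, and rescale it to $I_d$. Finally replace $\Gamma(z,t)$ by $\Gamma(z,t)-\Gamma(z,0)+y$, which changes nothing for $z\in Z$.
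\end{proof}

Conversely, generators of bounded size produce rational curves.

\begin{lemma}\label{lem:chain}
Let $\M$ be any data manifold with $N_\M$ bounded. Any two distinct points of $\M$ lie in a connected set $K\subset\M$ that is covered by finitely many rational curves contained in $X$.
\end{lemma}
\begin{proof}
Take networks of bounded size whose images converge to $\M$. Restrict them to segments whose endpoints have images converging to the two points. By \cref{lem:pieces}, the resulting paths lie in a bounded number of rational curves of bounded degree. Along a subsequence they converge to a compact connected $K\subset\M$ containing both points, and by (R1) finitely many rational curves cover $K$. Those not contained in $X$ meet $K$ in a finite set. As $K$ has no isolated points, the remaining curves cover a dense subset of $K$, and hence all of it.
\end{proof}

\begin{theorem}[Fixed-Size Universality]\label{thm:fixed}
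Let $\M$ be algebraic and let $\sigma$ be a rational sigmoid. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $N_\M(\eps)$ stays bounded as $\eps\to0$.
\item[(b)] The complexification of $\M$ is rationally connected.
\item[(c)] One architecture with $d$ inputs and two hidden layers satisfies $\inf_\theta d_H(f_\theta(I_d),\M)=0$.
\end{enumerate}
The implication from (a) to (b) holds for every piecewise rational activation.
\end{theorem}
\begin{proof}
Clearly (c) implies (a).

Assume (a). In \cref{lem:chain}, keep only the curves that meet $K$. They are not contained in the singular locus of $X$, so they lift to rational curves in $Y$. The lifts cover the connected set $K$ and each of them meets it. Hence any two points of $\M$ are joined by a chain of rational curves in $Y$. Since countably many proper subvarieties cannot cover $\M$, (R3) gives (b).

Assume (b). For $x\in\M$, take $y,P,\Gamma$ from \cref{lem:family} and define, for $\eta>0$,
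\begin{equation}\label{eq:bubble}
g_\eta(z)=\Gamma\Bigl(z,\ \frac{(1-z_1^2)\,\eta^2}{\eta^2+P(z)^2}\Bigr),\qquad z\in I_d.
\end{equation}
This is a rational map with nonvanishing denominator, and its degree is bounded independently of $\eta$. It equals $y$ on the faces $z_1=\pm1$.

If $P(z)^2\ge\eta$, the second argument in \eqref{eq:bubble} is at most $\eta$, so $g_\eta(z)$ is close to $y$. If $P(z)^2\le\eta$, then $z$ is close to $Z$, so $g_\eta(z)$ is close to $\Gamma(Z\times[0,1])$. Hence $\dist(g_\eta(z),\M)\to0$ uniformly on $I_d$ as $\eta\to0$.

Now let $z\in Z$ be interior to $I_d$ and let $0<t<1-z_1^2$. Write $t=(1-z_1^2)/(1+\lambda^2)$. Since $\nabla P(z)\ne0$, there are points $z_\eta\to z$ with $P(z_\eta)=\lambda\eta$, and then $g_\eta(z_\eta)\to\Gamma(z,t)$. These limits cover a neighborhood $U_x$ of $x$ in $\M$.

Cover $\M$ by finitely many $U_x$. Place the corresponding maps $g_\eta$, rescaled in $z_1$, on disjoint slabs of $I_d$, the first and last of which touch the faces $z_1=\mp1$. By \cref{thm:kollar}, their base points $y$ can be joined in $\M$ by finitely many rational arcs. Fill the gaps between the slabs with these arcs, parametrized by $z_1$. We obtain continuous maps $G_\eta:I_d\to\R^n$ that are rational of bounded degree on each of a fixed number of slabs.

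The distance from $G_\eta(z)$ to $\M$ tends to zero uniformly. The functions $\dist(\cdot,G_\eta(I_d))$ tend to zero pointwise on $\M$, and therefore uniformly, since they are $1$-Lipschitz. Thus $d_H(G_\eta(I_d),\M)\to0$, and \cref{lem:two} gives (c).
\end{proof}

In particular, round spheres and their products have generators of bounded size. Note that the proof uses no rational parametrization of $\M$.

\paragraph{Arbitrary smooth manifolds}
The obstruction persists when $\M$ is not assumed algebraic, and it gives a link between network size and curvature of the kind that \citet{KO} expected.

\begin{corollary}[Curvature Obstruction]\label{cor:curv}
Let $\M$ be an orientable data manifold of dimension at least two that admits a metric of negative sectional curvature. Then $N_\M(\eps)\to\infty$ as $\eps\to0$. For a rational sigmoid, a closed orientable surface has a smooth embedding with $N_\M$ bounded if and only if it is a sphere or a torus.
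\end{corollary}
\begin{proof}
Suppose $N_\M$ is bounded. The images of networks of bounded size form a semialgebraic family, so $\M$ is semialgebraic by (S1). By (S2), $\M$ is diffeomorphic to a component of $Y(\R)$, where $Y$ is a resolution of the normalization of $X$. By \cref{lem:chain}, a rational curve of $X$ passes through every point of $\M$. Then (R2) shows that $X$, and hence $Y$, is uniruled. This contradicts (R4). Surfaces of genus at least two admit negative curvature, whereas \cref{thm:fixed} applies to $S^2\subset\R^3$ and $S^1\times S^1\subset\R^4$.
\end{proof}

\section{Growth rate of the network size}\label{sec:rate}
The compactness argument above gives no rate. For a rate we must exclude curves of large degree $D$ that lie only \emph{near} $X$, and the construction \eqref{eq:bubble} shows that they may vary on arbitrarily small scales. We will show that a holomorphic form still obstructs them once the error is below $\exp(-D^{C})$.

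\subsection{Two lemmas on derivatives}
The first lemma finds a place where a rational arc moves at a definite speed, measured on the scale of the nearest zero or pole.

\begin{lemma}\label{lem:speed}
Let $w$ be a real rational function of degree at most $D$, without poles on $[a,b]$, with $w(a)=0$ and $|w(b)|=\rho>0$. Let $S\subset\CC$ be a finite set containing $a$, $b$ and the zeros and poles of $w$. Then some $s\in(a,b)$ satisfies
\[
|w'(s)|\dist(s,S)\ge\frac{\rho}{CD|S|^4}.
\]
\end{lemma}
\begin{proof}
Let $J\subset[a,b]$ run from the last point where $|w|=\rho/2$ to $b$. Then $|w|\ge\rho/2$ on $J$ and $\int_J|w'/w|\ge\log2$. It suffices to bound $\eta=\max_J\dist(s,S)|w'/w|$ from below, and we may assume $\eta\le\frac12$.

For $s\in J\setminus S$, let $p\in S$ be nearest to $s$, and put
\[
\mu_{pq}(s)=\min\Bigl(\frac{|p-q|}{|s-p|},\frac{|s-p|}{|p-q|}\Bigr)\qquad(q\in S,\ q\ne p).
\]
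Since $|s-q|\ge\max(|s-p|,|p-q|/2)$, the quotient $(s-p)/(s-q)$ is within $2\mu_{pq}$ of $0$ or $1$. The number $(s-p)w'/w$ is a signed sum of at most $2D$ terms, each of which is such a quotient or equals $1$. So it is within $4D\max_q\mu_{pq}$ of an integer. Its modulus is at most $\frac12$, so zero is a nearest integer. Hence
\[
|s-p|\,|w'/w|\le\min\bigl(\eta,4D\max_q\mu_{pq}\bigr)\le2\sqrt{\eta D}\sum_{q\ne p}\sqrt{\mu_{pq}}.
\]
For fixed $p\neq q$, the function $\sqrt{\mu_{pq}}/|s-p|$ decreases with $|s-p|$. Replacing $|s-p|$ by $|s-\operatorname{Re}p|$ shows that its integral over $\R$ is at most $8$. Therefore $\log2\le16\sqrt{\eta D}\,|S|^2$.
\end{proof}

The second lemma will arrange individual arcs into a differentiable family in which small quantities have small derivatives.

\begin{lemma}\label{lem:select}
Fix a closed cube $U\subset\R^d$. Let $J\ge2$ and $J'\le J$. Let $V\subset U\times[-2,2]^{J'}$ be defined by at most $J$ polynomial equations and nonstrict inequalities of degree at most $J$, and suppose that $V$ projects onto $U$. For every $0<\eps<\frac12$ there are a section $x\mapsto(x,\lambda(x))\in V$ and an interior point of $U$ at which $\lambda$ is differentiable and
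\[
|\partial_j\lambda_i|\le\exp(J^{C_U})\log(1/\eps)\,(|\lambda_i|+\eps)\qquad\text{for all }i,j.
\]
The constant $C_U$ depends only on $U$.
\end{lemma}
\begin{proof}
Let $\lambda(x)$ be the lexicographically least point of the compact fiber over $x$. The graph of $\lambda_i$ is defined by a formula with two quantifier blocks of size at most $J$. It has empty interior, so it lies in the zero set of the product of the nonzero polynomials supplied by (S4). This product has degree at most $E=\exp(J^{O(1)})$. On almost every line parallel to a coordinate axis, $\lambda_i$ therefore takes almost every value at most $E$ times. Being semialgebraic, $\lambda$ is $C^1$ off a closed null set, and piecewise $C^1$ on each line. A change of variables on such a line gives
\[
\int\frac{|\partial_j\lambda_i|}{|\lambda_i|+\eps}\,dx_j\le E\int_{-2}^2\frac{d\lambda}{|\lambda|+\eps}=2E\log(1+2/\eps).
\]
Integrate over the other coordinates, sum over $i$ and $j$, and choose a point at which the sum does not exceed its mean.
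\end{proof}

\subsection{The lower bound}

\begin{proposition}\label{prop:lower}
Let $\M$ be algebraic with $p_g(Y)>0$. Every network of size $N\ge1$ satisfies
\[
d_H(f_\theta(I_k),\M)\ge\exp(-2^{CN}).
\]
\end{proposition}
\begin{proof}
We will build a rational function $h$ from a holomorphic form and a family of arcs, and estimate one of its Laurent coefficients in two incompatible ways.

\paragraph{Coordinates}
Embed $Y$ in $\PP^\nu$ over $\R$. Choose a real affine chart meeting $Y$, such that the projection $\pi$ to the first $d$ coordinates is dominant on $Y^\circ=Y\cap\CC^\nu$. Let finitely many polynomials $F_l$, of degree at most $m$, generate the ideal of $Y^\circ$. Write a nonzero holomorphic $d$-form on $Y$ as
\[
\omega=\frac HQ\,dy_1\wedge\dots\wedge dy_d
\]
with polynomials $H$ and $Q$. Let $\varphi$ be a real rational map on $\R^n$ that represents the inverse of $Y\to X$.

At a general point $p\in\M$, the map $\varphi$ is regular, $HQ$ does not vanish at $\varphi(p)$, and $\pi\varphi|_\M$ is a local diffeomorphism. Translate so that $\varphi(p)=(1,\dots,1)$. Fix a closed cube $R\subset[\frac12,2]^\nu$ around this point on which $HQ\ne0$. Fix a closed ball $B\subset\R^n$ centered at $p$, not containing $\M$, such that $\varphi$ is regular on $B$, $\varphi(B)\subset R$, and $\pi\varphi$ is injective on $\M\cap B$. Finally fix a closed cube $U\subset\pi\varphi(\M\cap\frac14B)$, where $\frac14B$ is the concentric ball.

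By \cref{lem:pieces}, along any segment mapped into $B$, the map $\varphi\circ f_\theta$ has at most $D$ pieces of degree at most $D$, where $D=2^{CN}$. By increasing $C$ we may assume that $D$ is large. Put
\begin{equation}\label{eq:scales}
\rho=\exp(-D^{\kappa+1}),\quad \tau=\exp(-D^{\kappa+2}),\quad r_*=\exp(-D^{\kappa+5}),\quad \eps=\exp(-D^{\kappa+7}),
\end{equation}
where the constant $\kappa\ge1$ is fixed below. It is enough to derive a contradiction from $d_H(f_\theta(I_k),\M)<\eps$.

\paragraph{An arc near every point}
Let $x\in U$. Some latent point is mapped within $\eps$ of the point of $\M\cap\frac14B$ over $x$, and another is mapped outside $\frac12B$. Follow the segment between them until its image first reaches the boundary of $\frac12B$. The path $\varphi\circ f_\theta$ stays in $R$ and within $C\eps$ of $Y^\circ$. Its projection by $\pi$ starts within $C\eps$ of $x$. By injectivity of $\pi\varphi$ on $\M\cap B$, it ends at distance at least $1/C$ from $x$.

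As $D\rho$ is small, there is a first piece on which one of the first $d$ coordinates moves by $\rho$ from its initial value on that piece. Stop at the first moment when this happens. We get a rational arc $u:[a,b]\to R$ with $|\pi u-x|\le CD\rho$ and $|u_{i_0}(b)-u_{i_0}(a)|=\rho$ for some $i_0\le d$.

Apply \cref{lem:speed} to $u_{i_0}-u_{i_0}(a)$, including in $S$ the zeros and poles of all $u_i$, so that $|S|\le CD$. We obtain $s_0$ and $r_0=\dist(s_0,S)$ with $r_0|u_{i_0}'(s_0)|\ge\rho^2$. The curve $v(t)=u(s_0+r_0/t)$ has coordinates
\begin{equation}\label{eq:v}
v_i(t)=c_i\prod_{q=1}^D\frac{t-a_{iq}}{t-b_{iq}},
\end{equation}
where factors $t/t$ are added if necessary. We call the $a_{iq}$ and $b_{iq}$ the \emph{nodes}. Define
\[
\xi_i=c_i\sum_q(b_{iq}-a_{iq}),\qquad \Delta(t)=\prod_{i,q}(t-b_{iq}),\qquad G_l(t)=\Delta(t)^mF_l(v(t)).
\]
Thus $v(t)=c+\xi/t+O(t^{-2})$ at infinity, and $G_l$ is a polynomial of degree at most $CD$. For $t\in[1,2]$ the point $v(t)$ lies on our arc, so $|G_l(t)|\le C^D\eps$. Lagrange interpolation at equally spaced points gives a bound of the same form for the coefficients. In summary,
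\begin{equation}\label{eq:constraints}
\begin{gathered}
c\in R,\qquad |a_{iq}|,|b_{iq}|\le1,\qquad |\pi c-x|\le CD\rho,\qquad|\pi\xi|\ge\rho^2,\\
\text{all coefficients of all $G_l$ have modulus at most } C^D\eps.
\end{gathered}
\end{equation}

\paragraph{A differentiable family}
From now on we use only that \eqref{eq:constraints} is solvable for every $x\in U$. Take as variables the coordinates of $c$ and of $\pi c-x$, together with the real and imaginary parts of the nodes, of all differences of nodes, and of the coefficients of the $G_l$. They lie in $[-2,2]$. Their defining relations and \eqref{eq:constraints} describe a set $V$ as in \cref{lem:select}, with $J\le CD^2$.

Fix $\kappa$ so that $J^{C_U}\le D^\kappa$. This is not circular, because $\rho$ and $\eps$ affect only the coefficients in the description of $V$. We obtain a family of curves \eqref{eq:v} satisfying \eqref{eq:constraints}, and a point $x$ at which every variable $\lambda$ obeys
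\begin{equation}\label{eq:logder}
|\partial_j\lambda|\le K(|\lambda|+\eps),\qquad K=\exp(2D^\kappa).
\end{equation}
We work at this $x$, writing $\partial_j$ for $\partial/\partial x_j$ and a prime for $d/dt$.

Choose $j_0\le d$ with $|\xi_{j_0}|$ largest, and define the rational function
\begin{equation}\label{eq:h}
h(t)=\frac{H(v)}{Q(v)}\det\bigl(\pi v',\ (\pi\partial_jv)_{j\ne j_0}\bigr).
\end{equation}
At infinity, $v'=-\xi t^{-2}+O(t^{-3})$ and $\partial_jv\to\partial_jc$. By \eqref{eq:logder} applied to $\pi c-x$, the vector $\pi\partial_jc$ differs from the $j$th basis vector by $O(KD\rho)$, which is small. Since $|H/Q|\ge1/C$ on $R$,
\begin{equation}\label{eq:h0}
h(t)=h_0t^{-2}+O(t^{-3}),\qquad |h_0|\ge\rho^2/C.
\end{equation}

Let $T$ consist of the nodes and the zeros of $Q(v)$. It has at most $CD$ points and contains the poles of $h$. It lies in the disc $|t|\le CD$, because outside such a disc $v(t)$ is close to $c\in R$.

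\paragraph{A pointwise bound}
Write $\|W\|_y=|(1,y)\wedge(0,W)|/(1+|y|^2)$ for the Fubini--Study norm of $W\in\CC^\nu$ at $y\in\CC^\nu$. It is at most $|W|/\sqrt{1+|y|^2}$. We claim that
\begin{equation}\label{eq:pointwise}
|h(t)|\le C(DK)^{d-1}\|v'(t)\|_{v(t)}+\tau\qquad\text{if } r_*\le\dist(t,T)\le1.
\end{equation}

Let $a$ be a node nearest to $t$. Put $W_{j_0}=v'$, and $W_j=\partial_jv+(\partial_ja)v'$ for $j\ne j_0$. The determinant in \eqref{eq:h} equals $\pm\det(\pi W_1,\dots,\pi W_d)$. For $j\ne j_0$, logarithmic differentiation of \eqref{eq:v} gives
\[
\frac{(W_j)_i}{v_i}=\frac{\partial_jc_i}{c_i}+\sum_q\Bigl(\frac{\partial_j(a-a_{iq})}{t-a_{iq}}-\frac{\partial_j(a-b_{iq})}{t-b_{iq}}\Bigr).
\]
Every node $b$ satisfies $|a-b|\le2|t-b|$ and $\eps\le|t-b|$. So \eqref{eq:logder} gives $|\partial_j(a-b)|\le6K|t-b|$, and hence
\begin{equation}\label{eq:normal}
\|W_j\|_v\le CDK\qquad(j\ne j_0).
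\end{equation}

For arbitrary $y,W_1,\dots,W_d\in\CC^\nu$, set
\[
\delta(y,W)=\sum_l\Bigl(|F_l(y)|+\sum_j|dF_l(y)W_j|\Bigr).
\]
If $\delta=0$, the $W_j$ are tangent to $Y^\circ$ at $y$, and $H(y)\det(\pi W)=Q(y)\omega(W)$. As $\omega$ is holomorphic on the compact manifold $Y$, we then have $|\omega(W)|\le C\prod_j\|W_j\|_y$. Apply (S3) to the positive part of $|H\det(\pi W)|-C|Q|\prod_j\|W_j\|_y$. For some $\alpha>0$ and all $y,W$, this gives
\begin{equation}\label{eq:loj}
|H(y)\det(\pi W)|\le C|Q(y)|\prod_j\|W_j\|_y+C(1+|y|+|W|)^C\delta(y,W)^\alpha.
\end{equation}

We use this with $y=v(t)$. Each factor $t-b$ with $b\in T$ has modulus between $r_*$ and $CD$. The functions $v_i/c_i$, $\Delta$ and $Q(v)/Q(c)$ are products of at most $CD$ such factors and their inverses. Together with \eqref{eq:logder}, this bounds $|v|$, $|W|$, $1/|Q(v)|$, and $\Delta^{-m}$ with its first derivatives in $t$ and $x$, by $\exp(CD^{\kappa+6})$. The coefficients of $G_l$ and their $x$-derivatives are at most $C^DK\eps$. Differentiating $F_l(v)=G_l\Delta^{-m}$, we find $\delta\le\eps\exp(CD^{\kappa+6})$. The last term of \eqref{eq:loj}, divided by $|Q(v)|$, is therefore at most
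\[
\exp(CD^{\kappa+6}-\alpha D^{\kappa+7})\le\tau.
\]
With \eqref{eq:normal}, this proves \eqref{eq:pointwise}.

\paragraph{A contour with short image}
For $a\in T$ and $r>0$, put $v_0=1$, $\ell_{0,a}=1$, and
\[
\ell_{i,a}(r)=c_i\prod_q\frac{\max(r,|a-a_{iq}|)}{\max(r,|a-b_{iq}|)}\qquad(1\le i\le\nu).
\]
As a function of $\log r$, $\log\ell_{i,a}$ is piecewise linear with at most $2D+1$ pieces. Its slope $n_{i,a}(r)$ is an integer of modulus at most $D$. Call $r$ \emph{bad} if either of the following holds:
\begin{itemize}
\item $\tau<|a-b|/r<1/\tau$ for some $a,b\in T$;
\item $n_{i,a}(r)\ne n_{j,a}(r)$ and $\tau<\ell_{i,a}(r)/\ell_{j,a}(r)<1/\tau$ for some $a,i,j$.
\end{itemize}
In the variable $\log r$, the bad radii are covered by $CD^2$ intervals of length $2\log(1/\tau)$. Their total length is at most $CD^{\kappa+4}<\log(1/r_*)$. So some $r\in[r_*,1]$ is not bad.

Let $|t-a|=r$ with $a\in T$. Every node is either within $\tau r$ of $a$ or at distance at least $r/\tau$ from it. Therefore
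\[
|v_i(t)|=\ell_{i,a}(r)(1+O(D\tau)),\qquad (t-a)\frac{v_i'(t)}{v_i(t)}=n_{i,a}(r)+O(D\tau).
\]
Now
\[
\|v'\|_v\le\sum_{0\le i<j\le\nu}\frac{|v_iv_j|}{1+|v|^2}\,\Bigl|\frac{v_i'}{v_i}-\frac{v_j'}{v_j}\Bigr|.
\]
If $n_{i,a}=n_{j,a}$, the first factor is at most $1$ and the second is $O(D\tau/r)$. Otherwise the first factor is $O(\tau)$ and the second is $O(D/r)$. Thus $\|v'\|_v\le CD\tau/r$ on all these circles.

Let $\Omega$ be the union of the discs of radius $r$ centered at the points of $T$. Its boundary has length at most $CDr$, and on it $\dist(t,T)=r$ and $|t|\le CD$. The residue theorem and \eqref{eq:pointwise} give
\[
|h_0|=\frac1{2\pi}\Bigl|\oint_{\partial\Omega}t\,h(t)\,dt\Bigr|\le CD^{d+2}K^{d-1}\tau.
\]
By \eqref{eq:scales}, this contradicts \eqref{eq:h0} for large $D$.
\end{proof}

\subsection{The optimal size}

\begin{proposition}\label{prop:upper}
If $\M$ is algebraic and $\sigma$ is a rational sigmoid, then $N_\M(\eps)=O(\log\log(1/\eps))$.
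\end{proposition}
\begin{proof}
Let $F$ be a vector of real generators of the ideal of $X\cap\CC^n$. Its Jacobian has constant rank $n-d$ on $\M$. The pseudoinverse of a real matrix of fixed rank is a rational function of its entries with nonvanishing denominator \citep{Decell}. So there is a rational matrix $A(x)$, regular near $\M$, that equals the pseudoinverse of the Jacobian on $\M$.

The Newton map $\Phi(x)=x-A(x)F(x)$ fixes $\M$, and its derivative there is the orthogonal projection onto the tangent space. If $x$ is near $\M$ and $p\in\M$ is nearest to $x$, then $|\Phi(x)-p|\le C|x-p|^2$. On a small compact tubular neighborhood, the iterates $\Phi^j$ thus converge to a continuous retraction $\Phi^\infty$ onto $\M$, with error at most $C2^{-2^j}$.

Choose finitely many closed coordinate balls in $\M$ whose concentric halves cover $\M$. Map disjoint balls in $I_d$ homeomorphically onto them. Extend this to a continuous $g:I_d\to\M$ by contracting radially to the centers across collars and joining the centers by paths. By Brouwer's theorem, every continuous map $I_d\to\M$ close enough to $g$ covers the half balls, and so is surjective. Universal approximation now gives a fixed network $g_0$ for which $\Phi^\infty\circ g_0$ maps onto $\M$.

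The image of $\Phi^j\circ g_0$ is within Hausdorff distance $C2^{-2^j}$ of $\M$. By \cref{lem:two}, this map is a uniform limit of networks of size $O(j)$.
\end{proof}

\Cref{prop:lower,prop:upper} together give our second theorem.

\begin{theorem}[Optimal Size in Positive Geometric Genus]\label{thm:rate}
Let $\M$ be algebraic with $p_g(Y)>0$, and let $\sigma$ be a rational sigmoid. Then $N_\M(\eps)=\Theta(\log\log(1/\eps))$ as $\eps\to0$. The lower bound holds for every piecewise rational activation.
\end{theorem}

\begin{corollary}[Dichotomy for Hypersurfaces]\label{cor:hyp}
Let $\sigma$ be a rational sigmoid. Let $\M\subset\R^n$ be a compact component of the real points of a nonsingular real hypersurface of degree $m$ in $\PP^n$. Then
\[
N_\M(\eps)=\begin{cases}O(1),& m\le n,\\ \Theta(\log\log(1/\eps)),& m>n.\end{cases}
\]
\end{corollary}
\begin{proof}
The canonical bundle of the hypersurface is $\mathcal O(m-n-1)$. For $m>n$ it has a nonzero section, and \cref{thm:rate} applies. For $m\le n$ the hypersurface is Fano, hence rationally connected \citep[V.2]{K96}, and \cref{thm:fixed} applies.
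\end{proof}

This covers the spheres $\sum x_i^m=1$. Moreover, nonsingular equations are dense among those of any degree $m>n$. Hence there are manifolds arbitrarily $C^\infty$-close to the round sphere for which $N_\M$ is unbounded.

\paragraph{The remaining algebraic manifolds}
When $Y$ is not rationally connected but $p_g(Y)=0$, we can prove only a weaker bound, under an arithmetic assumption.

\begin{proposition}\label{prop:gap}
Suppose that $\M$ is algebraic, that $Y$ is not rationally connected, and that $\M$ and the graph of $\sigma$ are semialgebraic over $\mathbb Q$. Then $N_\M(\eps)=\Omega((\log\log(1/\eps))^{1/4})$.
\end{proposition}
\begin{proof}
Fix an architecture of size $N$. The statement that some weights give Hausdorff error at most $\eps$ is an $\exists\forall\exists$ formula. Its first block holds the $O(N^2)$ weights. Each of the other two holds a latent point, a point of $\R^n$ and the $N$ neuron values. All degrees and integer coefficients are bounded. By (S4), the set of such $\eps$ is described by integer polynomials with coefficients of bit length $2^{O(N^4)}$. Its infimum is positive by \cref{thm:fixed}, and is a root of one of these nonzero polynomials. By Cauchy's root bound it is at least $\exp(-2^{O(N^4)})$.
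\end{proof}

\paragraph{One hidden layer}
The networks of \citet{KO} have a single hidden layer. The second layer in \cref{thm:fixed} cannot be removed, even for the circle.

\begin{proposition}
If $X\cap\R^n$ is bounded, then $\M$ is not a Hausdorff limit of images of softsign networks of bounded size with one hidden layer.
\end{proposition}
\begin{proof}
Suppose it is. Along a segment, each piece of such a network has only real poles. By \cref{lem:pieces}, there is a fixed $\rho>0$ such that each sufficiently accurate network has a piece on which some coordinate moves by $\rho$. Apply \cref{lem:speed}, with all poles of this piece included in $S$, and reparametrize affinely. We get curves $u$ of bounded degree such that $|u'(0)|$ is bounded below, $u$ has no pole in the open unit disc, and $u([-1,1])$ approaches $\M$.

Write $u=A/\prod_j(1-\beta_js)$ with real $|\beta_j|\le1$. The numerators $A$ are uniformly bounded on $[-1,1]$, so along a subsequence all coefficients converge. The limit is a nonconstant rational curve that maps $(-1,1)$ into $\M$. It therefore maps every real point other than a pole into $X\cap\R^n$. But it has a pole in $\R\cup\{\infty\}$, so it is unbounded on the real line, a contradiction.
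\end{proof}

\section{Conclusion and future work}
For algebraic data manifolds and rational sigmoids, geometric universality can be achieved with a fixed architecture precisely in the rationally connected case. A holomorphic form of top degree raises the cost to exactly order $\log\log(1/\eps)$. Like those of \citet{KO}, these statements concern only the image of the generator. Our weights grow as $\eps\to0$, and the generated distribution is far from uniform on $\M$.

Two questions remain open. The first is whether the exponent $1/4$ in \cref{prop:gap} can be raised to $1$, which would extend the dichotomy of \cref{cor:hyp} to the manifolds covered there. The second is what replaces rational connectedness for transcendental activations such as $\tanh$, to which our proofs do not apply.

\end{document}
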